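# A Short Proof of the Characterization of Privacy-Preserving Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strack and Yang (2024) characterize privacy-preserving signals on a standard Borel state space, for privacy sets closed under finite intersections. These are the signals Blackwell dominated by some reordering of a fixed conditionally revealing quantile signal, and each reordering is undominated among them. This note gives a short proof in the same generality. The dominating reordering is the random seed from which the given signal and the quantile signal are simulated. An explicit family of decision problems shows that it cannot be improved. The proof does not use Ryff's rearrangement theorem, Strassen's dilation theorem, or the hard direction of Blackwell's theorem.

**Keywords:** Privacy-preserving signal, Blackwell order, reordered quantile signal, functional representation.

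**JEL classification:** C11, D83.

## 1 Introduction

A data provider is often asked to be informative about a person while saying nothing about some of that person's traits. An insurer, for example, may be allowed to use a risk score only if the score has the same distribution in every protected group. One admissible score is the customer's risk percentile within their own group. Others come from rearranging the percentiles differently in different groups.

The main theorem of Strack and Yang (2024) says that such rearrangements are all one needs, provided that the percentile and the group together determine the state. Every admissible score is at most as informative as one of them, and no admissible score is strictly more informative than any of them. This note proves that theorem from two observations.

The first is that a signal independent of the protected characteristic can be simulated from a uniform seed without knowing the characteristic. Continue the simulation, now using the characteristic, and draw the percentile. In each group, the map from seed to percentile sends a uniform variable to a uniform variable, so it preserves measure automatically. The seed is the required reordering, and it dominates the signal because it determines it.

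The second is that a realization of a reordering names one state for each group. Ask a decision-maker to announce a realization, pay her a reward that depends on her announcement, and fine her if it names the wrong state for the true group. A privacy-preserving signal that does as well as the reordering in all such problems must induce the same distribution of posteriors.

**Related Literature** The theorem and the closest proof are due to Strack and Yang (2024). Numbered references to their paper, and the comparison in §4, concern its version of February 25, 2024. He, Sandomirskiy and Tamuz (2023) find the optimal privacy-preserving signal about a binary state. Xu and Zhao (2025) take Strack and Yang's theorem as an input in studying weaker privacy constraints, and describe the frontier of ex-post constraints using Choquet's theorem and measurable selection. Cavounidis, Furlan and Georgiadis-Harris (2026) add side information in a finite model. Ercan (2026, §28.4) describes maximal private experiments through the vertices of a polytope of posteriors.

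The tools used here are classical. Lemma 2 is the distributional transform (see Rüschendorf 2009). Lemma 3 is the randomization lemma (Kallenberg 1997, Lemma 2.22), known in information theory as the functional representation lemma and often applied to privacy (see Zamani and Skoglund 2024). The reward-and-fine payoff adapts the extension formula of McShane (1934). It gives a direct proof, in this model, of the principle from Choquet theory that distributions carried by extreme points are maximal (see Phelps 2001).

## 2 Model

**States** The state $\omega$ has prior $\mu$ on a standard Borel space $(\Omega,\mathcal F)$, which we identify with a Borel subset of $[0,1]$. A randomization device $r$ is uniform on $[0,1]$ and independent of $\omega$. Equality in distribution is written $\overset{d}{=}$.

**Signals** A signal is a measurable map $s:\Omega\times[0,1]\to S$ into an arbitrary measurable space. Its posterior $p_s\in\Delta(\Omega)$ is the regular conditional distribution of $\omega$ given $s$. A decision problem consists of an action set $A$ and a measurable payoff $u:\Omega\times A\to\mathbb R$. The value of $s$ in this problem is

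$$
U(s):=\mathbb E\left[\sup_{a\in A}\int_\Omega u(\cdot,a)\,\mathrm dp_s\right].
$$

**Definition 1** (Blackwell Dominance)**.** Write $s\preceq\tilde s$ if $U(s)\le U(\tilde s)$ in every decision problem where these values are defined. Write $s\sim\tilde s$ if dominance holds in both directions.

We need only two elementary properties of this order.

* **(B1)** Values depend only on the distribution of $p_s$, and hence only on the distribution of $(\omega,s)$.
* **(B2)** Discarding information does not help: $g(s)\preceq s$ for every measurable $g$, by Jensen's inequality.

Each decision problem constructed below has a bounded Borel payoff and a Borel action set in $\mathbb R$. The supremum is then universally measurable, so the values are defined.

**Privacy-Preserving Signals** Fix a collection $\mathcal P\subseteq\mathcal F$ of privacy sets, of any cardinality, that is closed under finite intersections.

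**Definition 2** (Privacy-Preserving Signals)**.** A signal $s$ is privacy-preserving if, for each $P\in\mathcal P$, we have $p_s(P)=\mu(P)$ almost surely.

## 3 Characterization of Privacy-Preserving Signals

Two preliminary facts are needed to state the theorem. Both appear in Strack and Yang (2024). They are proved again in the Appendix, which contains all the proofs.

**Lemma 1.** *There is a measurable map $\theta$ from $\Omega$ to a standard Borel space $\Theta$ such that the privacy-preserving signals are exactly the signals independent of $\theta$.*

Fix any such $\theta$, and call it the protected characteristic.

**Conditionally Revealing Signals** A signal $s$ is *conditionally revealing* if the posterior $p_{(\theta,s)}$ is almost surely a point mass. Equivalently, $\omega=h(\theta,s)$ almost surely for some measurable $h:\Theta\times S\to\Omega$.

**Quantile Signals** For a measurable statistic $\phi:\Omega\to\mathbb R$, let $F(\cdot\mid\theta)$ be its conditional distribution function and $F^-(\cdot\mid\theta)$ the left limit of that function. The *$\phi$-quantile signal* is

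$$
q_\phi:=rF(\phi\mid\theta)+(1-r)F^-(\phi\mid\theta).
$$

**Lemma 2.** *The signal $q_\phi$ is uniform on $[0,1]$ and independent of $\theta$.*

**Reordered Quantile Signals** A measurable map from $[0,1]$ to itself is *measure-preserving* if it sends the uniform distribution to the uniform distribution.

**Definition 3** (Reordering)**.** A reordering of $q_\phi$ is a signal $z$, uniform on $[0,1]$ and independent of $\theta$, such that $M_\theta(z)\sim q_\phi$ for some jointly measurable family $(M_{\hat\theta})_{\hat\theta\in\Theta}$ of measure-preserving maps.

**Remark 1** (The Distribution of a Reordering)**.** Strack and Yang's Definition 5 leaves the distribution of $z$ given $\theta$ implicit. Their construction makes it uniform, and they treat reorderings as privacy-preserving by definition. The condition cannot simply be omitted. If $\theta\in\{0,1\}$, the signal $(\theta+q_\phi)/2$ reveals $\theta$, although the measure-preserving map $x\mapsto 2x \bmod 1$ sends it to $q_\phi$.

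**Theorem 1** (Strack and Yang 2024, Theorem 1)**.** *Let $q$ be a conditionally revealing quantile signal.*

*(i) A signal $s$ is privacy-preserving if and only if $s\preceq z$ for some reordering $z$ of $q$.*

*(ii) If $z$ is a reordering of $q$, $s$ is privacy-preserving, and $z\preceq s$, then $s\sim z$.*

The reordering in part (i) is built by inverse transform sampling, in the following form.

**Lemma 3** (Sampling)**.** *Let $x$ and $y$ be random variables, with $y$ taking values in a standard Borel space. There is a measurable $f$ such that $(x',f(x',v))\overset d=(x,y)$ whenever $x'\overset d=x$ and $v$ is uniform on $[0,1]$ and independent of $x'$.*

We use the odd digits of a seed to draw $s$, and the even digits to draw $q$ given $(\theta,s)$. The first draw need not look at $\theta$, because $s$ is privacy-preserving. The second draw, viewed as a function of the seed, is $M_\theta$.

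For part (ii), we first check that $\omega=H(\theta,z)$ for some $H$. An announcement $a\in[0,1]$ then stands for a belief $\pi_a$, the distribution of $H(\theta,a)$. Take a polynomial $V$ in the probabilities of finitely many events. Reward the announcement with $V(\pi_a)$, and charge a large fine when $\omega\ne H(\theta,a)$. An observer of $z$ earns $V$ of her posterior by telling the truth. An observer of any privacy-preserving $s$ earns at most $V$ of hers. So $z\preceq s$ implies $\mathbb E[V(p_z)]\le\mathbb E[V(p_s)]$. Since $V$ need not be convex, the same holds for $-V$, and equality follows.

### 3.1 Signals for an Arbitrary Statistic

Strack and Yang also give a version for quantile signals that are not conditionally revealing. It follows from Theorem 1 by a change of state space. A *signal for $(\phi,\theta)$* is a measurable function of $(\phi,\theta,r)$. Dominance *in terms of $(\phi,\theta)$* restricts Definition 1 to payoffs that depend on the state only through $(\phi,\theta)$.

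**Corollary 1** (Strack and Yang 2024, Theorem 2)**.** *Let $\phi:\Omega\to\mathbb R$ be measurable, and compare signals in terms of $(\phi,\theta)$. A signal for $(\phi,\theta)$ is privacy-preserving if and only if some reordering of $q_\phi$ dominates it. No privacy-preserving signal for $(\phi,\theta)$ strictly dominates a reordering of $q_\phi$.*

## 4 Discussion

### 4.1 Relation to the Original Proof

For part (i), Strack and Yang proceed in four stages:

1. They append to $s$ a quantile of $\phi$ conditional on $(\theta,s)$ (their Lemma A.2).
2. They recode the result as an equivalent uniform signal, passing through the space of posteriors (Lemma A.4).
3. They obtain a measure-preserving map for each value of $\theta$ from a theorem of Ryff (1970) (Lemma A.5).
4. They construct the signal belonging to these maps by disintegrating a copula (Online Appendix).

Our simulation is indebted to the first stage, which it runs in reverse. The change is to simulate $q$ rather than $\phi$. Because $q$ is uniform, the simulating map is already the measure-preserving map, and nothing remains to be rearranged. The map is also jointly measurable by construction. The easy direction of part (i) is a variant of their Lemma 2.

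For part (ii), they use Strassen (1965) to turn dominance into a dilation on the space of posteriors. They then disintegrate each posterior over $\Theta$ and apply an extreme-point argument (Lemma A.3). Here the payoff (5) is substituted directly into the definition of dominance.

### 4.2 Relation to Garbling

If dominance is instead defined by garbling, the last step of the proof of part (ii) becomes shorter still. Generate $z'$ from $s$ and independent noise so that $(\omega,z')\overset d=(\omega,z)$. Then $(s,z')$ is independent of $\theta$ and $\omega=H(\theta,z')$. Hence

$$
p_s=p_{(s,z')}=\pi_{z'}\overset d=p_z .
$$

Obtaining such a garbling from Definition 1 requires Blackwell's (1953) theorem, extended to general state spaces. The proof in the Appendix does not need it.

## 5 Conclusion

The characterization of privacy-preserving signals follows from inverse transform sampling and the definition of the Blackwell order. The proof also gives a recipe for improving a privacy-preserving signal to an undominated one: simulate it, simulate a conditionally revealing quantile signal after it, and disclose the seed.

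## Appendix

**Proof of Lemma 1.** If $\mathcal P$ is empty, take $\theta$ constant. Otherwise, since $L^1(\mu)$ is separable, there are $P_1,P_2,\ldots\in\mathcal P$ whose indicators are dense in $\{\mathbf 1_P:P\in\mathcal P\}$. Put $\theta:=(\mathbf 1_{P_n})_n\in\{0,1\}^{\mathbb N}$. Definition 2 says that $s$ is independent of each event in $\mathcal P$. By the $\pi$–$\lambda$ theorem, such an $s$ is independent of $\sigma(\mathcal P)$, and so of $\theta$. Conversely, independence from each $P_n$ passes to $L^1$ limits. □

**Proof of Lemma 2.** Condition on $\theta$ and drop it from the notation. Fix $t\in(0,1)$ and let $c:=F^{-1}(t)=\min\{x:F(x)\ge t\}$, so that $F^-(c)\le t\le F(c)$. If $\phi<c$, then $q_\phi\le F(\phi)<t$. If $\phi>c$, then $q_\phi\ge F(c)\ge t$. The event $\{\phi=c\}$ has mass $F(c)-F^-(c)$, which $q_\phi$ spreads uniformly over $[F^-(c),F(c)]$. Hence $\mathbb P[q_\phi<t]=F^-(c)+(t-F^-(c))=t$. □

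**Proof of Lemma 3.** Take $y$ to have values in a Borel set $Y\subseteq[0,1]$, and let $G(\cdot\mid x)$ be its conditional distribution function. Put $f(x,v):=\min\{c\in[0,1]:G(c\mid x)\ge v\}$. For $c\in[0,1]$, we have $f(x,v)\le c$ if and only if $v\le G(c\mid x)$. This gives both measurability and the required distribution. Values outside $Y$ occur with probability zero and can be replaced by a fixed point of $Y$. □

**Proof of Theorem 1.** Write $\omega=h(\theta,q)$ almost surely.

*(i), sufficiency.* Let $s\preceq z$ for a reordering $z$, and let $P\in\mathcal P$. Take $A=\{-1,1\}$ and $u(\omega,a)=a\,(\mathbf 1_P(\omega)-\mu(P))$. Since $z$ is privacy-preserving,

$$
\mathbb E\,|p_s(P)-\mu(P)|=U(s)\le U(z)=0 .
$$

*(i), necessity.* Let $s$ be independent of $\theta$. The odd and even binary digits of $r$ form independent uniform variables $r_1$ and $r_2$. By Lemma 3 with $x$ constant, some function of $r_1$ is distributed as $(\omega,r)$. Composing it with the map $s$ gives a variable $g(r)\overset d=s$ that depends only on $r_1$. Both $g(r)$ and $s$ are independent of $\theta$, so $(\theta,g(r))\overset d=(\theta,s)$.

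Take $f$ from Lemma 3 with $x=(\theta,s)$ and $y=q$, and define

$$
M_\theta(r):=f(\theta,g(r),r_2),\qquad \omega':=h(\theta,M_\theta(r)).
$$

Since $r_2$ is independent of $(\theta,g(r))$,

$$
\big(\omega',\theta,g(r),M_\theta(r)\big)\overset d=(\omega,\theta,s,q). \tag{1}
$$

By (1) and Lemma 2, $M_\theta(r)$ is uniform given $\theta$, as $r$ is. So $M_{\hat\theta}$ is measure-preserving for all $\hat\theta$ outside a Borel null set. On that set, redefine it to be the identity.

It remains to attach the seed to the true state $\omega$ in place of the simulated state $\omega'$. Since $\omega'\overset d=\omega$, Lemma 3 with $x=\omega'$ and $y=r$ gives a signal $z=z(\omega,r)$ with $(\omega,z)\overset d=(\omega',r)$. By (1), $\theta(\omega')=\theta$ almost surely, and therefore

$$
(\omega,\theta,z)\overset d=(\omega',\theta,r). \tag{2}
$$

Thus $z$ is uniform and independent of $\theta$. Together, (1) and (2) give

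$$
\big(\omega,g(z),M_\theta(z)\big)\overset d=(\omega,s,q). \tag{3}
$$

By (B1), $M_\theta(z)\sim q$, so $z$ is a reordering of $q$. By (B1) and (B2), $s\sim g(z)\preceq z$.

*(ii).* Let $z$ be any reordering of $q$. We first show that it is conditionally revealing. Take $A=[0,1]$ and $u(\omega,a)=\mathbf 1\{\omega=h(\theta(\omega),a)\}$. The signal $q$ has value $1$. Since $q\sim M_\theta(z)\preceq(\theta,z)$, so does the signal $(\theta,z)$. Once $\theta$ is known, each action wins in at most one state. So, almost surely, $p_{(\theta,z)}$ has atoms of mass arbitrarily close to $1$, and is a point mass.

Write $\omega=H(\theta,z)$ almost surely, and for $a\in[0,1]$ let $\pi_a$ be the distribution of $H(\theta,a)$. The map $a\mapsto\pi_a$ is measurable by Fubini's theorem. Since $z$ is independent of $\theta$, we have $p_z=\pi_z$ almost surely.

Now let $s$ be privacy-preserving with $z\preceq s$. Outside a single null set, $\theta$ has its prior distribution under $p_s$, because $\Theta$ is standard Borel. Under such a posterior, $\omega$ has distribution $p_s$ and $H(\theta,a)$ has distribution $\pi_a$. Hence

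$$
|p_s(B)-\pi_a(B)|\le p_s\{\omega\ne H(\theta,a)\}\qquad\text{for all }a\in[0,1],\ B\in\mathcal F. \tag{4}
$$

Fix events $B_1,\dots,B_n\in\mathcal F$, not necessarily distinct, and let $V(p):=\pm\,p(B_1)\cdots p(B_n)$, with either sign. Take $A=[0,1]$ and

$$
u(\omega,a):=V(\pi_a)-n\,\mathbf 1\{\omega\ne H(\theta(\omega),a)\}. \tag{5}
$$

An observer of $z$ earns $V(p_z)$ by choosing $a=z$. Since $|V(p)-V(p')|\le\sum_i|p(B_i)-p'(B_i)|$, inequality (4) shows that no action earns more than $V(p_s)$ under $p_s$. Therefore

$$
\mathbb E[V(p_z)]\le U(z)\le U(s)\le\mathbb E[V(p_s)].
$$

Using both signs gives $\mathbb E[V(p_z)]=\mathbb E[V(p_s)]$. As events may be repeated, the bounded random vectors $(p_z(B_i))_{i\le n}$ and $(p_s(B_i))_{i\le n}$ have the same mixed moments, and hence the same distribution. The maps $p\mapsto p(B)$ generate the $\sigma$-algebra of $\Delta(\Omega)$, so $p_z\overset d=p_s$. By (B1), $s\sim z$. □

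**Proof of Corollary 1.** Since $q_\phi\le F(\phi\mid\theta)$, we have $F^{-1}(q_\phi\mid\theta)\le\phi$ almost surely. By Lemma 2 the two sides have the same distribution, so they are almost surely equal. Thus $q_\phi$ is conditionally revealing in the model with state $(\phi,\theta)\in\mathbb R\times\Theta$ and protected characteristic $\theta$. Theorem 1 for that model gives the claim, once we match the reorderings of the two models.

A reordering in the original model has, by Lemma 3, the same joint distribution with $(\phi,\theta)$ as some signal for $(\phi,\theta)$. That signal is a reordering in the new model. Conversely, the reordering $z$ constructed in the new model satisfies $(\phi,\theta,M_\theta(z))\overset d=(\phi,\theta,q_\phi)$ by (3). Both $M_\theta(z)$ and $q_\phi$ are functions of $(\phi,\theta,r)$, so $(\omega,M_\theta(z))\overset d=(\omega,q_\phi)$. Hence $z$ is a reordering in the original model. □
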